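# Exactness of the augmented Lagrangian and the boundedness of penalty parameters in tame nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proofs that an augmented Lagrangian method stops increasing its penalty parameter on a nonconvex problem usually rely on a nondegenerate Hessian. We replace this hypothesis with exactness: Lagrange multipliers exist at the limit point and, for each of them, the point locally minimizes the augmented Lagrangian with some finite penalty. The data are assumed to be tame (for example, semialgebraic or analytic), with Lipschitz gradients. The subproblems need only be solved to approximate stationarity, with a tolerance quadratic in the progress measure. With adequate multiplier safeguards, convergence to an exact point then implies that the penalty parameters are bounded. No second-order condition is used, and a constraint qualification is imposed only on the constraints kept in the subproblems. At a strict local minimizer with linearly independent active gradients, exactness relative to the subproblem constraints is necessary and sufficient for all such runs to have bounded penalties. With an adapted progress measure, we also treat two families of nonquadratic augmented Lagrangians.

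**Keywords:** nonlinear programming; augmented Lagrangian methods; penalty parameters; error bounds; o-minimal structures

**AMS Subject Classifications:** 90C30; 65K05; 03C64

## 1. Introduction

We study the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad g_i(x)=0\ (i\in E),\quad g_i(x)\le 0\ (i\in I), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $E,I$ partition $\{1,\dots,m\}$. The indices are also partitioned into sets $U$ and $W$. The upper-level constraints, indexed by $U$, are penalized. The lower-level constraints, indexed by $W$, define a set $\Omega$ and stay in the subproblems.

Up to a term independent of $x$, the Powell–Hestenes–Rockafellar (PHR) augmented Lagrangian is

$$L_\rho(x,\bar\lambda)=f(x)+\sum_{i\in U}\Big(\bar\lambda_iu_i+\frac\rho2u_i^2\Big), \tag{2}$$

where

$$u_i=g_i(x)\ \ (i\in U\cap E),\qquad u_i=\max\{g_i(x),-\bar\lambda_i/\rho\}\ \ (i\in U\cap I). \tag{3}$$

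The method of [1], on which Algencan is based, computes an approximate stationary point of $L_\rho(\cdot,\bar\lambda)$ on $\Omega$ and updates $\bar\lambda$. It increases $\rho$ unless $\|u\|$ has decreased by a fixed factor. Large values of $\rho$ make the subproblems hard, so one wants to know when the increases stop.

In [1], boundedness was proved under the linear independence constraint qualification (LICQ), strict complementarity and the second-order sufficient condition (SOSC). Birgin, Fernández and Martínez [6] proved it for a modified test, assuming a unique multiplier and the SOSC. They observed bounded penalties in experiments where even weak constraint qualifications fail. They asked for weaker sufficient conditions, and for analogous results on methods not based on the PHR function.

Fernández and Solodov [12] obtained local linear convergence with a fixed penalty near any multiplier that satisfies the SOSC; see [14] for composite problems. For equality constraints, Izmailov, Kurennoy and Solodov [16] needed only a noncritical multiplier. Rockafellar [23] worked with strong variational sufficiency. Each of these hypotheses is a second-order nondegeneracy condition. For convex problems, linear rates follow from quadratic growth of the dual function [8]. Under weak constraint qualifications, the recent papers [5,17] prove boundedness of the multiplier estimates.

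A method that minimizes its subproblems can succeed with a finite penalty only if the solution minimizes some $L_\rho(\cdot,\lambda)$ on $\Omega$. This exactness property is classical in duality theory [9,21]. It involves no growth away from the solution, and on its face it says nothing about rates or about other stationary points. We show that for tame data it controls both. Under the tolerance and safeguarding rules of Section 4, the results are as follows.

1. Suppose that the iterates converge to a Karush–Kuhn–Tucker (KKT) point all of whose multipliers are exact, and that the lower-level constraints satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ) there. Then the penalty parameters are bounded (Theorem 4.1). The solution may be degenerate or nonisolated, the multiplier set may be unbounded, and the iterates need not minimize the subproblems.
2. At a strict local minimizer that satisfies the LICQ, exactness relative to $\Omega$ is necessary and sufficient for all runs converging to it to have bounded penalties (Theorem 4.2). The same holds if the multiplier is unique and no lower-level constraint is active. A version for nonunique multipliers is also given.
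3. With an adapted progress measure and eventually inactive safeguards, the first result extends to a class of second-order homogeneous methods. For the exponential and modified barrier methods with convergent multipliers, penalties at an exact point are bounded if and only if the limit multiplier is strictly complementary for the penalized inequalities (Theorem 5.1).

The main tool is an error bound for the multipliers (Theorem 3.1), which is deduced from exactness rather than assumed. We use the test of [1], tame data and a tighter tolerance than [6,12,16], so our theorems do not formally contain theirs. Section 6 shows that the last two restrictions cannot be removed.

Section 2 describes the algorithm and Section 3 proves the error bound. Section 4 treats the PHR method and Section 5 the nonquadratic methods. Section 6 contains examples and Section 7 final remarks.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $a\cdot b$ is the inner product, and $B(x,\delta)$ is a closed ball. The columns of $\nabla g(x)$ are the gradients $\nabla g_i(x)$. Subscripts $U$ and $W$ select components. We write $\mathcal L(x,\lambda)=f(x)+\lambda\cdot g(x)$ and

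$$S=\{s\in\mathbb R^m\mid s_E=0,\ s_I\ge0\},\qquad S^*=\{\lambda\in\mathbb R^m\mid\lambda_I\ge0\}.$$

For a feasible point $x^*$, we put $f^*=f(x^*)$. Its Lagrange multipliers form the polyhedron

$$\Lambda=\{\lambda\in S^*\mid\nabla_x\mathcal L(x^*,\lambda)=0,\ \lambda_i=0\text{ if }g_i(x^*)<0\},$$

and $\Lambda_U=\{\lambda_U\mid\lambda\in\Lambda\}$.

## 2. Algorithm

The following is the method of [1], stated with the Euclidean norm.

**ALGORITHM 2.1** Let $\mathcal B$ be a compact box of vectors indexed by $U$ whose inequality components are nonnegative. Choose $\bar\lambda^1\in\mathcal B$, $\rho_1>0$, $r\in(0,1)$ and $\gamma>1$. Set $k=1$.

*Step 1.* Find $x^k$, $\lambda_W^{k+1}$ and $\varepsilon_k\ge0$ such that

$$\|\nabla L_{\rho_k}(x^k,\bar\lambda^k)+\nabla g_W(x^k)\lambda^{k+1}_W\|\le\varepsilon_k,\qquad |g_i(x^k)|\le\varepsilon_k\ \ (i\in W\cap E), \tag{4}$$

and, for $i\in W\cap I$,

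$$g_i(x^k)\le\varepsilon_k,\qquad\lambda_i^{k+1}\ge0,\qquad\lambda_i^{k+1}=0\ \text{ if }g_i(x^k)<-\varepsilon_k. \tag{5}$$

*Step 2.* Let $u_U^k$ be given by (3) at $(x^k,\bar\lambda^k,\rho_k)$, and set

$$\lambda_U^{k+1}=\bar\lambda^k+\rho_ku_U^k,\qquad V_k=\|u_U^k\|. \tag{6}$$

If $V_k=\varepsilon_k=0$, stop: $x^k$ is a KKT point.

*Step 3.* If $k=1$ or

$$V_k\le rV_{k-1}, \tag{7}$$

set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\gamma\rho_k$.

*Step 4.* Choose $\bar\lambda^{k+1}\in\mathcal B$, increase $k$ by one and return to Step 1.

**LEMMA 2.1** *The iterates have the following properties.*

(a) *We have $\lambda^{k+1}\in S^*$ and $\|\nabla_x\mathcal L(x^k,\lambda^{k+1})\|\le\varepsilon_k$. There is $s^k\in S$ with $\lambda^{k+1}\cdot s^k=0$, $g_U(x^k)+s_U^k=u_U^k$ and $\|g_W(x^k)+s^k_W\|_\infty\le\varepsilon_k$.*

(b) *Suppose that $x^k$ tends to a feasible point $x^*$, that $\varepsilon_k\to0$, and that the lower-level constraints satisfy the MFCQ at $x^*$. Then there is $c>0$ such that*

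$$\|\lambda_W\|\le c(1+\|\lambda_U\|) \tag{8}$$

*for all $\lambda\in\Lambda$, and for $\lambda=\lambda^{k+1}$ when $k$ is large.*

*Proof* For (a), note that $\nabla L_{\rho_k}(x^k,\bar\lambda^k)=\nabla f(x^k)+\nabla g_U(x^k)\lambda_U^{k+1}$. Take $s^k_U=u_U^k-g_U(x^k)$. For $i\in W$, take $s_i^k=-g_i(x^k)$ if $g_i(x^k)<-\varepsilon_k$, and $s_i^k=0$ otherwise. In either case, $s_i^k>0$ implies $\lambda_i^{k+1}=0$.

For (b), consider vectors $w$ supported on the lower-level constraints active at $x^*$, with nonnegative inequality components. By the MFCQ and compactness, $\|w\|\le c'\|\nabla g_W(x)w\|$ for all such $w$ and all $x$ near $x^*$. Apply this to $w=\lambda_W$ and use stationarity. ∎

## 3. Exact points and an error bound for the multipliers

Throughout, $x^*$ is a feasible point of (1).

**Assumption A1.** On some ball centred at $x^*$, the functions $f$ and $g$ have Lipschitz gradients and are definable in a common o-minimal structure on the real field.

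This is what we mean by tame data. It covers semialgebraic functions with Lipschitz gradients and all functions that are analytic near $x^*$. Sets and functions obtained from definable ones by first-order formulas, such as derivatives, distances and projections, are definable. We use two standard theorems [10,11].

*Monotonicity.* A definable function on $(0,t_0)$ is continuously differentiable, and constant or strictly monotone, on some interval $(0,t_1)$. In particular, it has a limit in $[-\infty,\infty]$ as $t\downarrow0$.

*Definable choice.* A definable family of nonempty sets $A_t$ has a definable selection $a(t)\in A_t$.

**DEFINITION 3.1** A multiplier $\nu\in\Lambda$ is *exact* if there are $R,\delta>0$ such that

$$F_\nu(x,s):=f(x)-f^*+\nu\cdot u+\frac R2\|u\|^2\ge0,\qquad\text{where }u=g(x)+s, \tag{9}$$

for all $x\in B(x^*,\delta)$ and $s\in S$. The point $x^*$ is *exact* if $\Lambda\neq\emptyset$ and every $\nu\in\Lambda$ is exact.

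Minimizing over $s$ shows that (9) says that $x^*$ is a local minimizer of the PHR function in which all constraints are penalized. Thus $\nu$ is a local augmented Lagrange multiplier in the sense of [9]. Since $F_\nu$ is affine in $\nu$, one pair $(R,\delta)$ serves for the convex hull of finitely many exact multipliers.

*Remark* Every multiplier of a convex problem is exact, and so is every multiplier that satisfies the SOSC [22]. Exactness survives the addition of variables that occur only in inactive constraints, such as loose items in a packing problem, whereas the SOSC does not. For a degenerate nonconvex example, minimize $(z+y^2)^2$ subject to $z=0$. At the origin, the multiplier $0$ is exact because the objective is nonnegative. This multiplier is critical, and the augmented Lagrangian is not locally convex for any penalty.

Below, primes denote derivatives with respect to $t$, and $o(\cdot)$ and $O(\cdot)$ along curves refer to $t\downarrow0$.

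**LEMMA 3.1** *Let $\varphi,a,b$ be definable real functions of $t$, with $\varphi>0$ and $\varphi\to0$. Then $\varphi'>0$ for small $t$, and the following hold.*

(a) *If $a=o(\varphi)$, then $a'=o(\varphi')$. If $a=O(\varphi)$, then $a'=O(\varphi')$.*

(b) *If $a$ and $b$ are bounded and $ab=o(\varphi)$, then $ab'=o(\varphi')$.*

*Proof* The sign of $\varphi'$ follows from monotonicity, applied to $\varphi$ and $\varphi'$. The quotient $a'/\varphi'$ has a limit, which equals that of $a/\varphi$ by l'Hôpital's rule. This gives (a).

For (b), let $a_0,b_0$ be the limits of $a,b$, and put $\tilde b=b-b_0$. If $b_0\ne0$, then $a=o(\varphi)$. Hence $a\tilde b=o(\varphi)$ in all cases. If $a_0\ne0$, then $\tilde b=o(\varphi)$ and (a) applies. If $a_0=0$, both $|a|$ and $|\tilde b|$ are nondecreasing for small $t$. Therefore $|ab'|=|a|\,|\tilde b|'\le(|a|\,|\tilde b|)'=o(\varphi')$. ∎

To a triple $(x,s,\lambda)\in\mathbb R^n\times S\times S^*$ we associate

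$$u=g(x)+s,\qquad e=\nabla_x\mathcal L(x,\lambda),\qquad\tau=\big(\|u\|^2+\lambda\cdot s+\|e\|\big)^{1/2}.$$

Along a differentiable curve of triples, $\nabla f(x)\cdot x'=e\cdot x'-\lambda\cdot(u'-s')$. Hence, for fixed $\nu$,

$$\frac{d}{dt}F_\nu(x,s)=e\cdot x'+\lambda\cdot s'+(\nu-\lambda+Ru)\cdot u'. \tag{10}$$

Differentiation along definable curves is the usual route to inequalities of Łojasiewicz type [18]. We combine it with Glaeser's inequality for nonnegative functions [13] and Hoffman's bound [15]. The use of Hoffman's bound for dual error bounds in convex problems goes back at least to [19].

**THEOREM 3.1** *Let Assumption A1 hold. Let $Y\subset\mathbb R^m$ be a compact box that meets $\Lambda$, and suppose that all multipliers in some neighbourhood of $Y$ are exact. Then there are $C,\delta>0$ such that*

$$\operatorname{dist}(\lambda,\Lambda)^2+|\mathcal L(x,\lambda)-f^*|\le C\tau^2, \tag{11}$$

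$$(\lambda-\nu)\cdot u\le C\tau^2 \tag{12}$$

*for all $x\in B(x^*,\delta)$, $s\in S$, $\lambda\in Y\cap S^*$ and $\nu\in Y\cap\Lambda$.*

*Proof* Let $D$ be the square root of the left-hand side of (11), and suppose that (11) fails for all $C$ and $\delta$. For each small $t>0$ there is then a triple with $\lambda\in Y$, $\|x-x^*\|\le t$ and $\tau<tD$. By definable choice, we may take it to be a definable function of $t$.

Along this curve, $D$ is positive and bounded, so $\tau\to0$. Hence $s\to-g(x^*)$, and the limit $\lambda^*$ of $\lambda$ belongs to $Y\cap\Lambda$. It follows that $D\to0$. We also have

$$u=o(D),\qquad e=o(D^2),\qquad\lambda_is_i=o(D^2)\quad(i=1,\dots,m).$$

Let $\nu=\nu(t)$ be the projection of $\lambda(t)$ onto $\Lambda$. Then $\|\lambda-\nu\|\le D$ and $\nu\to\lambda^*$.

The tangent cone of $\Lambda$ at $\lambda^*$ is generated by finitely many vectors $\nu^j-\lambda^*$, $j=1,\dots,q$. We take the $\nu^j\in\Lambda$ so close to $\lambda^*$ that they are exact, and put $\nu^0=\lambda^*$. By Carathéodory's theorem, $\nu-\lambda^*$ is a nonnegative combination of linearly independent generators, so its coefficients are $O(\|\nu-\lambda^*\|)$. Using definable choice again, we obtain definable functions $a_j\ge0$ with

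$$\nu=\sum_{j=0}^qa_j\nu^j,\qquad\sum_{j=0}^qa_j=1,\qquad a_0\to1.$$

Fix a pair $(R,\delta)$ for which (9) holds for $\nu^0,\dots,\nu^q$. Let $F_j(t)=F_{\nu^j}(x(t),s(t))$. Each $F_j$ is definable, nonnegative and tends to zero, so $F_j'\ge0$ for small $t$. By (10),

$$\sum_ja_jF_j'=e\cdot x'+\lambda\cdot s'+(\nu-\lambda+Ru)\cdot u'.$$

The first two terms are $o(DD')$, by Lemma 3.1(b) with $\varphi=D^2$. So is the third, because $u'=o(D')$ by Lemma 3.1(a). All summands on the left are nonnegative, and therefore

$$a_jF_j'=o(DD'),\qquad j=0,\dots,q. \tag{13}$$

We claim that $a_jF_j=o(D^2)$ for every $j$. Suppose first that $a_j/D\to\infty$, as happens for $j=0$. Then $\psi=D/a_j$ is positive and tends to zero, so it increases with $t$. By (13), $F_j'=o(\psi D')$. Integrating from $0$ to $t$ gives $F_j=o(\psi D)$, which is the claim. In the remaining case, $a_j=O(D)$. The claim then follows from $F_j=F_0+(\nu^j-\nu^0)\cdot u=o(D)$. Summing over $j$ gives

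$$F_\nu(x,s)=o(D^2). \tag{14}$$

For each small $t$, the function $y\mapsto F_\nu(y,s)$ is nonnegative on $B(x^*,\delta)$. Its gradient is bounded and $\ell$-Lipschitz there, uniformly in $t$. Enlarge $\ell$ so that the point $x-\nabla_xF_\nu(x,s)/\ell$ lies in this ball. Evaluating the function at that point gives

$$\|\nabla_xF_\nu(x,s)\|^2\le2\ell F_\nu(x,s)=o(D^2).$$

Since $\nabla_xF_\nu(x,s)=e+\nabla g(x)(\nu-\lambda+Ru)$, we obtain $\nabla g(x)(\lambda-\nu)=o(D)$. As $\|\lambda-\nu\|\le D$ and $x\to x^*$,

$$\nabla_x\mathcal L(x^*,\lambda)=\nabla g(x^*)(\lambda-\nu)=o(D).$$

If $g_i(x^*)<0$, then $s_i$ has a positive limit, so $\lambda_i=o(D^2)$. Hoffman's bound states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. It gives $\operatorname{dist}(\lambda,\Lambda)=o(D)$. Moreover, by (14),

$$\mathcal L(x,\lambda)-f^*=F_\nu(x,s)+(\lambda-\nu)\cdot u-\lambda\cdot s-\frac R2\|u\|^2=o(D^2).$$

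Thus $D^2=o(D^2)$, a contradiction. This proves (11).

The first equality in the last display holds for every triple and every $\nu$. Choose $(R,\delta)$ so that (9) holds on the whole polytope $Y\cap\Lambda$. For $\nu$ in this polytope,

$$(\lambda-\nu)\cdot u\le\mathcal L(x,\lambda)-f^*+\lambda\cdot s+\frac R2\|u\|^2,$$

and (12) follows from (11). ∎

## 4. Penalty boundedness and order of convergence

We use the following assumptions, in addition to A1.

**Assumption A2.** The algorithm generates an infinite sequence $\{x^k\}$ that converges to $x^*$, and the lower-level constraints satisfy the MFCQ at $x^*$.

**Assumption A3.** The point $x^*$ is exact.

**Assumption A4.** We have $\varepsilon_k\to0$, and there is $\kappa>0$ such that $\varepsilon_k\le\kappa V_k^2$ for large $k$.

**Assumption B.** For large $k$, $\operatorname{dist}(\bar\lambda^k,\Lambda_U)\le\operatorname{dist}(\lambda_U^k,\Lambda_U)$.

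The constraint qualification in A2 holds whenever $\Omega$ is a box with nonempty interior.

Assumption A4 can be tested by the inner solver. If the solver drives its residual to zero without ever passing this test, then the measure $V$ also tends to zero along the inner iterates. In that case they already solve the KKT system of (1) to any accuracy. Under A2 and A4, we have $V_k>0$ for large $k$.

Assumption B holds if the safeguards are eventually inactive, as assumed in [6]. It also holds if $\bar\lambda^k$ is the projection of $\lambda_U^k$ onto $\mathcal B$ and $\Lambda_U\subset\mathcal B$. When $\Lambda_U$ is unbounded, it can be replaced by a resetting rule (cf. [7]) that assumes nothing about the run.

**Assumption C.** At Step 4, $\bar\lambda^{k+1}=\lambda_U^{k+1}$ if $\lambda_U^{k+1}\in\mathcal B$, and $\bar\lambda^{k+1}=0$ otherwise. The box $\mathcal B$ contains all vectors that have nonnegative inequality components and norm at most $\operatorname{dist}(0,\Lambda_U)+1$.

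**LEMMA 4.1** *Under Assumptions A1–A4, the sequence $\{\lambda^k\}$ is bounded.*

*Proof* By (6) and (8), it suffices to bound $\rho_kV_k$. Suppose that this sequence is unbounded. Since $V_k\le\|g(x^k)\|$, we have $\rho_k\to\infty$. Then $V_k\to0$, by (3) and the feasibility of $x^*$.

By Lemma 2.1 and A4, there is $c>0$ with the following property. For every small $t>0$, there exist a triple $(x,s,\lambda)$, a vector $\bar\lambda\in\mathcal B$ and $\rho>0$ such that, with $V=\|u_U\|$,

$$\lambda\cdot s=0,\qquad\lambda_U=\bar\lambda+\rho u_U,\qquad\|e\|+\|u_W\|\le cV^2,\qquad\|\lambda_W\|\le c(1+\|\lambda_U\|),$$

$$\|x-x^*\|+V\le t,\qquad\rho V\ge1/t.$$

Choose them definably in $t$. For each $i$, one of $\lambda_i$ and $s_i$ vanishes for all small $t$, so $\lambda\cdot s'=0$. Lemma 3.1 gives $e\cdot x'=o(V')$, $u_W'=o(V')$ and $u_U'=O(V')$. Also, $\lambda_W=O(\rho V)$ and $u_U\cdot u_U'=VV'$.

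Fix an exact multiplier $\nu$. By (10),

$$\frac d{dt}F_\nu(x,s)=-\rho VV'+o(\rho VV')<0$$

for small $t$. This is impossible for a nonnegative function that tends to zero as $t\downarrow0$. ∎

Write $d_k=\operatorname{dist}(\bar\lambda^k,\Lambda_U)$. The next lemma leaves the upper-level slack free, which will be useful in Section 5.

**LEMMA 4.2** *Let Assumptions A1–A3 hold, let $\varepsilon_k\to0$, and let $\{\lambda^k\}$ be bounded. There is $C>0$ such that, for all large $k$ and all $s\in S$,*

$$\operatorname{dist}(\lambda^{k+1},\Lambda)^2+|\mathcal L(x^k,\lambda^{k+1})-f^*|\le C\omega, \tag{15}$$

$$(\lambda_U^{k+1}-\bar\lambda^k)\cdot u_U\le d_k\|u_U\|+C\omega, \tag{16}$$

*where $u_U=g_U(x^k)+s_U$ and $\omega=\|u_U\|^2+\lambda_U^{k+1}\cdot s_U+\varepsilon_k$.*

*Proof* Choose $\nu^k\in\Lambda$ with $\|\nu_U^k-\bar\lambda^k\|=d_k$. This sequence is bounded, by (8). Let $Y$ be a box that contains all $\lambda^k$ and $\nu^k$.

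The statement does not involve $s_W$, so we may take $s_W=s_W^k$ from Lemma 2.1. The triple $(x^k,s,\lambda^{k+1})$ then has $\|u_W\|=O(\varepsilon_k)$, and $\tau^2\le2\omega$ for large $k$. Thus (11) gives (15). Inequality (16) follows from (12) and the identity

$$(\lambda_U^{k+1}-\bar\lambda^k)\cdot u_U=(\lambda^{k+1}-\nu^k)\cdot u-(\lambda_W^{k+1}-\nu_W^k)\cdot u_W+(\nu_U^k-\bar\lambda^k)\cdot u_U.\qquad∎$$

**THEOREM 4.1** *Suppose that Assumptions A1–A4 hold, together with Assumption B or Assumption C. Then $\{\rho_k\}$ is bounded.*

*Proof* By Lemma 4.1, we may apply Lemma 4.2 with $s=s^k$. Then $\omega\le(1+\kappa)V_k^2$, and the left-hand side of (16) equals $\rho_kV_k^2$. Hence there is $c>0$ such that, for large $k$,

$$\operatorname{dist}(\lambda^{k+1},\Lambda)\le cV_k,\qquad(\rho_k-c)V_k\le d_k. \tag{17}$$

At every large $k$ at which the inequality in Assumption B holds, (17) gives

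$$(\rho_k-c)V_k\le cV_{k-1}. \tag{18}$$

Suppose that $\rho_k\to\infty$. Under Assumption B, (18) implies (7) for all large $k$. So $\rho_k$ is eventually constant, a contradiction.

Under Assumption C, it suffices to show that there are finitely many resets, since B then holds. Suppose that $\bar\lambda^k=0$ for some large $k$. By (17),

$$\|\lambda_U^{k+1}\|=\rho_kV_k\le\operatorname{dist}(0,\Lambda_U)+\tfrac12 .$$

Until the next reset, (18) applies at the iterations $j>k$. Since $\rho_j\ge3c$, it gives $V_j\le V_{j-1}/2$ and

$$\|\lambda_U^{j+1}-\lambda_U^j\|=\rho_jV_j\le2cV_{j-1}.$$

These steps have total length at most $4cV_k$, which is less than $1/2$ because $V_k\to0$. The estimates therefore stay in $\mathcal B$, and no further reset occurs. ∎

**COROLLARY 4.1** *Under the assumptions of Theorem 4.1,*

$$V_k+\operatorname{dist}(\lambda^{k+1},\Lambda)+|f(x^k)-f^*|=O(r^k).$$

*If $\bar\lambda^k=\lambda_U^k$ for large $k$, then $\{\lambda_U^k\}$ converges R-linearly to a point of $\Lambda_U$.*

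*Proof* The test (7) holds for all large $k$, so $V_k=O(r^k)$. Now use (15), (17) and $f(x^k)=\mathcal L(x^k,\lambda^{k+1})-\lambda^{k+1}\cdot(g(x^k)+s^k)$. The last assertion follows from $\|\lambda_U^{k+1}-\lambda_U^k\|=\rho_kV_k$. ∎

The proof of (18) uses Step 3 only through the monotonicity of $\{\rho_k\}$. So if the penalty parameters are deliberately increased to infinity, A1–A4 and B give the superlinear rate $V_k/V_{k-1}=O(1/\rho_k)$.

We now turn to the converse, beginning with a standard penalty argument.

**LEMMA 4.3** *Let $x^*$ be a strict local minimizer of (1) at which the lower-level constraints satisfy the MFCQ. Fix $\mathcal B$, $\bar\lambda^1$, $r$, $\gamma$ and any rule for Step 4. For all large $\rho_1$, there is a run with $\varepsilon_k\equiv0$ for which one of the following holds.*

(i) *The run is infinite, $x^k\to x^*$ and $\rho_k\to\infty$.*

(ii) *A limit point $\bar\lambda$ of $\{\bar\lambda^k\}$ (the last term, if the run stops) belongs to $\Lambda_U$, and $x^*$ is a local minimizer of $L_R(\cdot,\bar\lambda)$ on $\Omega$ for some $R>0$.*

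*Proof* Let $\Omega_\delta=\Omega\cap B(x^*,\delta)$. Take $\delta$ so small that $x^*$ is the only minimizer of $f$ among the feasible points of $\Omega_\delta$, and that the lower-level MFCQ holds on $\Omega_\delta$. Let $x^k$ minimize $L_{\rho_k}(\cdot,\bar\lambda^k)$ on $\Omega_\delta$.

At $x^*$, each summand in (2) is nonpositive, and it vanishes only if $u_i=0$. Therefore

$$f(x^k)+\bar\lambda^k\cdot u_U^k+\frac{\rho_k}2V_k^2\le f^*.$$

The upper-level infeasibility of $x^k$ is at most $V_k$. By compactness, these minimizers tend to $x^*$ as the penalty tends to infinity, uniformly in $\bar\lambda^k\in\mathcal B$. So, for large $\rho_1$, every $x^k$ is interior to the ball and satisfies (4) and (5) with $\varepsilon_k=0$. If $\rho_k\to\infty$, we have (i).

Otherwise the penalty has a final value $R$, and $V_k$ reaches or tends to zero. Let $(\bar x,\bar\lambda)$ be the last term or a limit point of $(x^k,\bar\lambda^k)$. Then $\bar x$ is feasible and, for all $y\in\Omega_\delta$,

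$$L_R(y,\bar\lambda)\ge f(\bar x)\ge f^*\ge L_R(x^*,\bar\lambda).$$

Thus $x^*$ minimizes $L_R(\cdot,\bar\lambda)$ on $\Omega_\delta$, with value $f^*$. This value forces $u_U=0$ at $x^*$, so the KKT conditions of this minimization give $\bar\lambda\in\Lambda_U$. ∎

**THEOREM 4.2** *Let Assumption A1 hold, and let $x^*$ be a strict local minimizer of (1) with $\Lambda\ne\emptyset$. Suppose that either the LICQ holds at $x^*$ or no lower-level constraint is active at $x^*$. Then the following are equivalent.*

(a) *For every $\nu\in\Lambda$, there is $R>0$ such that $x^*$ is a local minimizer of $L_R(\cdot,\nu_U)$ on $\Omega$.*

(b) *For every choice of the parameters, every run that satisfies A2, A4 and B has bounded penalty parameters.*

*If $\Lambda=\{\lambda^*\}$, they are also equivalent to the following.*

(c) *For every choice of the parameters with $\lambda_U^*\in\mathcal B$, every run that satisfies A2 and A4, and in which $\bar\lambda^{k+1}$ is the projection of $\lambda_U^{k+1}$ onto $\mathcal B$, has bounded penalty parameters.*

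*Proof* Assume (b), and let $\nu\in\Lambda$. The choice $\bar\lambda^k\equiv\nu_U$ satisfies B. So alternative (i) of Lemma 4.3 is excluded, and (ii) gives (a). If $\Lambda=\{\lambda^*\}$, then (b) implies (c) because the projection satisfies B. Lemma 4.3, applied to the projection rule, shows that (c) implies (a).

It remains to prove that (a) implies (b). If no lower-level constraint is active, then (a) is Assumption A3, and Theorem 4.1 applies.

Suppose now that the LICQ holds, so that $\Lambda=\{\lambda^*\}$. Take the active lower-level constraint functions as coordinates $z_i$. Complete them with affine coordinates $y$, so that $x^*$ corresponds to the origin. The local inverse $X(y,z)$ is definable and has a Lipschitz derivative. Define

$$\Phi(y,w)=X(y,z(w)),$$

where $z_i(w)=0$ for equalities and $z_i(w)=-w_i^2$ for inequalities. This map sends a neighbourhood of the origin into $\Omega$.

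Consider the reduced problem with objective $f\circ\Phi$ and constraint functions $g_U\circ\Phi$. It satisfies A1 and the LICQ at the origin. Its only multiplier is $\lambda_U^*$, which is exact by (a).

Suppose that a run satisfies A2, A4 and B, and that $\rho_k\to\infty$. The multipliers of inactive constraints then vanish for large $k$, and $\{\lambda^k\}$ is bounded by the LICQ. Let $(y^k,z^k)$ be the coordinates of $x^k$. Put $w_i^k=\sqrt{-z_i^k}$ if $z_i^k<-\varepsilon_k$, and $w_i^k=0$ otherwise. Then $\Phi(y^k,w^k)=x^k+O(\varepsilon_k)$.

By (4) and (5), the partial derivatives of $(f+\lambda_U^{k+1}\cdot g_U)\circ X$ at $(y^k,z^k)$ with respect to $y$, and to those $z_i$ with $w_i^k\ne0$, are $O(\varepsilon_k)$. Hence the gradient of the reduced Lagrangian at $(y^k,w^k)$ is $O(\varepsilon_k)$. Apply Theorem 3.1 to the reduced problem, with slack $s_U^k$. It gives $\|\lambda_U^{k+1}-\lambda_U^*\|\le cV_k$ for large $k$. By Assumption B,

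$$\rho_kV_k=\|\lambda_U^{k+1}-\bar\lambda^k\|\le cV_k+cV_{k-1}.$$

This is (18), which contradicts $\rho_k\to\infty$ as before. ∎

## 5. Methods not based on the PHR function

Let $\theta$ be twice continuously differentiable on $(-\infty,b)$, where $0<b\le\infty$. Assume that $\theta'>0$, $\theta''>0$, $\theta'(0)=1$, and

$$K:=\sup_{t<0}|t|\,\theta'(t)<\infty,\qquad\inf_{0<t<b}\frac{\theta'(t)-1}{t}>0. \tag{19}$$

Examples are the exponential kernel, with $\theta'(t)=e^t$, the modified logarithmic barrier, with $\theta'(t)=1/(1-t)$, and the kernel with $\theta'(t)=(t+\sqrt{t^2+4})/2$.

Fix $p\in\{0,1\}$. For $i\in U\cap I$, require $\bar\lambda_i>0$ and replace the $i$th summand of (2) by

$$\frac{\bar\lambda_i^{\,1+p}}{\rho}\,\theta\!\left(\frac{\rho g_i(x)}{\bar\lambda_i^{\,p}}\right).$$

The corresponding update is

$$\lambda_i^{k+1}=\bar\lambda_i^k\,\theta'\big(\rho_kg_i(x^k)/(\bar\lambda_i^k)^p\big). \tag{20}$$

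The case $p=0$ contains the exponential method and the modified barrier method [20]. The case $p=1$ is the second-order homogeneous scaling of [2,3]. Methods of both kinds are compared in [4].

In Steps 2 and 3 and in Assumption A4, we now use the progress measure defined by

$$V_k^2=\sum_{i\in U\cap E}g_i(x^k)^2+\sum_{i\in U\cap I}|g_i(x^k)|\,\big|\min\{-g_i(x^k),\lambda_i^{k+1}\}\big|. \tag{21}$$

The rest of Algorithm 2.1 is unchanged.

**THEOREM 5.1** *Suppose that this method satisfies Assumptions A1–A4, and that $\bar\lambda^k=\lambda_U^k$ for large $k$.*

(a) *If $p=1$, then $\{\rho_k\}$ is bounded.*

(b) *If $p=0$ and $\lambda_U^k\to\lambda_U^*$, then $\{\rho_k\}$ is bounded if and only if $\lambda_i^*>0$ for every $i\in U\cap I$ with $g_i(x^*)=0$.*

*Proof* The upper-level multipliers eventually lie in $\mathcal B$, and (8) bounds the others. Lemma 4.2 applies, because its proof does not use the form of the upper-level update. For $s\in S$, write

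$$u_U=g_U(x^k)+s_U,\qquad H=\|u_U\|^2+\lambda_U^{k+1}\cdot s_U,\qquad G=(\lambda_U^{k+1}-\bar\lambda^k)\cdot u_U .$$

If $i\in U\cap I$ and $g_i=g_i(x^k)<0$, the $i$th term of (21) is $\min\{g_i^2,\lambda_i^{k+1}|g_i|\}$. Otherwise it is $g_i^2$. So $H=V_k^2$ for a suitable choice of $s_i\in\{0,-g_i\}$, and (15) gives $d_{k+1}\le cV_k$.

For an arbitrary $s$, each index satisfies $s_i\ge|g_i|/2$ or $|u_i|\ge|g_i|/2$. Moreover, $|u_i|\ge|g_i|$ for equalities and whenever $g_i\ge0$. Together with (16) and A4, this gives

$$V_k^2\le4H,\qquad G\le cV_{k-1}\|u_U\|+C_1H \tag{22}$$

for large $k$, where $C_1\ge1$ is independent of $k$ and $s$.

To prove boundedness, we suppose that $\rho_k\to\infty$ and show that $V_k^2=O(V_{k-1}^2/\rho_k)$. Then (7) holds for all large $k$, a contradiction.

*Proof of (a).* Let $N=8KC_1$. For $i\in U\cap I$, write $\mu=\bar\lambda_i^k$ and $t=\rho_kg_i(x^k)/\mu$. Choose $s_i$ so that $u_i=\max\{g_i(x^k),-N\mu/\rho_k\}$, and let $G_i$ be the $i$th term of $G$.

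If $t\ge-N$, then $s_i=0$ and $G_i=\mu^2t(\theta'(t)-1)/\rho_k$. By (19) and $\theta''>0$, this is at least a fixed positive multiple of $\rho_ku_i^2$. If $t<-N$, then $\theta'(t)\le K/N\le1/2$, and

$$G_i\ge\frac{N\mu^2}{2\rho_k}=\frac{\rho_ku_i^2}{2N},\qquad\lambda_i^{k+1}s_i\le\frac{K\mu^2}{\rho_k}\le\frac{G_i}{4C_1}.$$

For equalities, $G_i=\rho_ku_i^2$. Hence $G\ge\alpha\rho_k\|u_U\|^2$ for some fixed $\alpha>0$, and $C_1H\le G/2$ for large $k$. Now (22) gives

$$G\le2cV_{k-1}\sqrt{G/(\alpha\rho_k)}.$$

Therefore $V_k^2\le2G=O(V_{k-1}^2/\rho_k)$.

*Sufficiency in (b).* Let $i\in U\cap I$. If $g_i(x^*)=0$, take $s_i=0$. Since $\lambda_i^*>0$, (20) shows that $\rho_kg_i(x^k)\to0$. Thus $G_i\ge\alpha\rho_ku_i^2$ for some fixed $\alpha\in(0,1]$.

If $g_i(x^*)<0$, take $s_i=-g_i(x^k)$. Then $u_i=0$ and, by (19) and (21),

$$\lambda_i^{k+1}s_i\le K\lambda_i^k/\rho_k=O(V_{k-1}^2/\rho_k).$$

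Inequality (22) becomes

$$(\alpha\rho_k-C_1)\|u_U\|^2\le cV_{k-1}\|u_U\|+O(V_{k-1}^2/\rho_k).$$

So $\|u_U\|=O(V_{k-1}/\rho_k)$, and $V_k^2\le4H=O(V_{k-1}^2/\rho_k)$.

*Necessity in (b).* If $\{\rho_k\}$ is bounded, then $V_k=O(r^k)$. Let $i\in U\cap I$ satisfy $g_i(x^*)=0$. By (20), $\lambda_i^{k+1}/\lambda_i^k\to1$, so $\lambda_i^{k+1}\ge r^k$ for large $k$. Then (21) gives $g_i(x^k)=O(r^k)$. The product of the factors $\theta'(\rho_kg_i(x^k))$ therefore converges to a positive number, and $\lambda_i^*>0$. ∎

## 6. Examples

Each example has one penalized equality constraint and no lower-level constraints. Given $\beta>1$ and a small $t_0>0$, define $t_k>0$ by

$$t_k+\rho_kt_k^\beta=t_{k-1}, \tag{23}$$

where $\rho_k$ is updated by Step 3 with $V_k=t_k^\beta$. Then $t_k\downarrow0$. If $\{\rho_k\}$ were bounded, we would have $V_k/V_{k-1}\to1$, and (7) would fail for all large $k$. Hence $\rho_k\to\infty$.

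If $g(x^k)=t_k^\beta$ and $\bar\lambda^{k}=\lambda^{k}=\lambda^*-t_{k-1}$, then (23) is precisely the update (6). We take $\lambda^*$ in the interior of $\mathcal B$.

**Example 6.1 (one exact multiplier is not enough).** Minimize $x^2+\frac23x^3$ subject to $x^2=0$. Here $\Lambda=\mathbb R$, and every multiplier greater than $-1$ satisfies the SOSC. Take $\beta=2$, $x^k=t_k$ and $\lambda^*=-1$. Then $\nabla_x\mathcal L(x^k,\lambda^{k+1})=0$. So A1, A2, A4 and B hold, but $\rho_k\to\infty$.

Now delete the cubic term. Multipliers less than $-1$ are still not exact. However, every run that satisfies A2 and A4 has $|1+\lambda^{k+1}|=o(V_k)$. If $\bar\lambda^k=\lambda^k$ for large $k$, it follows that $\rho_kV_k=o(V_k)+o(V_{k-1})$, and the penalties are bounded. So, when the multiplier is not unique, the implication (b)⇒(a) of Theorem 4.2 does need the freedom that Assumption B leaves in choosing $\bar\lambda^k$.

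**Example 6.2 (the exponent in A4 is sharp).** Let $1<\alpha<2$. Choose an integer $q\ge2$ such that $\beta=(2-1/q)/\alpha>1$. Minimize $(z+y^q)^2$ subject to $z=0$. The origin is an exact strict minimizer that satisfies the LICQ, with $\lambda^*=0$. Take

$$z_k=t_k^\beta,\qquad y_k=(t_k/2-t_k^\beta)^{1/q}.$$

Then $\partial_z\mathcal L=0$ and $\partial_y\mathcal L=qt_ky_k^{q-1}=O(V_k^\alpha)$. Thus Theorem 4.1 fails if the exponent $2$ in A4 is replaced by $\alpha$. In particular, the usual requirement $\varepsilon_k=o(V_k)$ does not suffice.

**Example 6.3 (smoothness cannot replace tameness).** Take $\beta=2$. The decreasing sequence $\{V_k\}$ tends to zero geometrically. Indeed, if at least half of the iterations $2,\dots,k$ pass the test, then $V_k\le r^{(k-1)/2}V_1$. Otherwise $\rho_k\ge\gamma^{(k-3)/2}\rho_1$, and (23) gives $V_k\le t_0/\rho_k$.

Let $a$ be an even function, positive except that $a(0)=0$, which equals $t_k/2-t_k^2$ near $1/k$ for every $k$. Join consecutive values by rescaled copies of one smooth monotone step. The $j$th derivative of $a$ on $[1/(k+1),1/k]$ is then $O(k^{2j}t_k)$, so $a$ is infinitely differentiable.

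Minimize $(z+a(y))^2$ subject to $z=0$. The origin is an exact strict minimizer that satisfies the LICQ, with $\lambda^*=0$. The points $(y_k,z_k)=(1/k,t_k^2)$ are local minimizers of the subproblems, so $\varepsilon_k=0$. All hypotheses of Theorem 4.1 hold except definability, and $\rho_k\to\infty$.

## 7. Final remarks

Second-order sufficiency plays two roles in the classical theory. It makes the solution a minimizer of the augmented Lagrangian, and it supplies an error bound. For tame problems, Theorem 3.1 shows that the first property already yields the part of the error bound on which the penalty test depends. This gives an answer to both questions raised in [6]. At strict local minimizers that satisfy the LICQ, Theorem 4.2 shows that the resulting condition for the PHR method cannot be weakened.

One case is not fully characterized. If only some multipliers are exact and the usual first-order estimates are used, Example 6.1 shows that boundedness can depend on third-order terms. A necessary and sufficient condition for that case remains to be found. We have also not measured the practical cost of the quadratic tolerance.
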